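# Simulating Continuous Time Bayesian Networks without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) may contain directed cycles, and its variables may evolve at very different speeds. We show that, when hidden variables are allowed, speed can replace cycles. Take any CTBN with binary observed variables and a given start state, a horizon $T$, and a tolerance $\varepsilon$. We construct a CTBN whose graph is a directed tree, whose hidden variables have at most 128 states, and whose observed trajectory on $[0,T]$ is within $\varepsilon$ of the original in total variation. Its size is polynomial in the original size, $\log T$ and $\log(1/\varepsilon)$, although its intensities may be exponentially large. The same holds for acyclic networks of binary variables with at most two parents each. Exact removal of cycles is impossible in general. We also show that tree structure does not make inference tractable. On directed chains with bounded domains and all transition intensities 0 or 1, approximating a marginal at a time given in binary is PSPACE-complete.

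## 1 Introduction

Feedback is central to our understanding of dynamic systems. We use it to explain how a cell keeps time, how a controller tracks its target, and how a computer reuses its memory. Continuous time Bayesian networks (CTBNs) (Nodelman et al., 2002) express feedback directly, as cycles in a dependency graph.

Nodelman et al. (2003) settled the representational ability of these graphs when every variable is observed. A Markov process in which one variable changes at a time has a unique minimal graph, so none of that graph's cycles can be removed. They closed by pointing out that realistic models need hidden state. Later work added such state and compared ways of using it to model durations (Nodelman et al., 2005). This leaves the representation question open: what does the graph of a CTBN restrict, once some variables are hidden?

Experience with Bayesian networks suggests that it restricts a great deal. A tree with small domains represents very few distributions, and inference in it is easy. For CTBNs, inference is NP-hard on general graphs (Sturlaugson & Sheppard, 2014), and message passing is only approximate even on trees (El-Hay et al., 2010). We know of no earlier hardness result for trees. An acyclic CTBN also seems weak, because nothing a variable does can ever affect its ancestors. We can unroll a cycle, but the unrolled network grows linearly with the length of time to be modelled.

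In this paper, we show that a polylogarithmic dependence on time suffices, and that the graph can be a tree. Our result covers any process on binary observed variables, changing one at a time, that is generated from a given start state by iterating a randomized circuit at Poisson times. We reproduce its whole trajectory, up to a small error in total variation, with a chain of fast hidden variables to which the observed variables are attached as leaves. A second construction is acyclic and entirely binary. The same tools show that inference on a chain is as hard as on an arbitrary graph.

The closest earlier results concern decision problems. One-way arrays of finite automata can recognize a PSPACE-complete language (Chang et al., 1988), and we use this idea in Section 3.3. Planning is PSPACE-complete with acyclic causal graphs (Jonsson et al., 2014). Generating a random trajectory raises two further difficulties. First, the trajectory may contain exponentially many random choices, each depending on the last, and the network can neither store them nor send them upstream. Second, a binary variable in continuous time can be set or reset by its parents, but cannot be told to flip exactly once. Deterministic cascades of such elements form the group-free class in the theory of Krohn and Rhodes (1965), and cannot even count modulo two. We overcome the first difficulty by sampling the trajectory out of order, and the second by using noise.

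## 2 Continuous Time Bayesian Nets with Hidden Variables

### 2.1 Networks

**Definition 2.1** *A* CTBN *consists of finite-valued variables, a directed graph over them, and a start state. For each variable and each assignment to its parents, it specifies the intensity of each transition of that variable. No two variables change at the same instant. Some variables are* observed*, and the others are* hidden. ∎

Intensities are nonnegative rationals written in binary, and the *size* of a CTBN is the length of its description. A *chain* is a CTBN whose graph is a directed path. Distance between distributions always means total variation distance.

We describe networks through *update rules*. Each variable has an independent Poisson clock. When the clock rings, the variable takes a new value that is a function of its old value, its parents' values, and a fresh fair bit. Any such description defines a CTBN.

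A list of variables is *swept* during an interval if the rings in that interval include one ring of each variable, in the order of the list. Suppose the list has $q$ clocks of rate $r$, and some other clocks have total rate $r'$. Starting from any stopping time, a union bound over $q$ races gives

$$P(\text{one of the other clocks rings before the list is swept})\le q\,r'/r. \tag{1}$$

### 2.2 Circuit Processes

The processes we simulate are more general than CTBNs.

**Definition 2.2** *A* circuit chain *is a Markov chain $Y_0,Y_1,\dots$ on $\{0,1\}^d$, with fixed $Y_0$, in which a Boolean circuit computes $Y_{k+1}$ from $Y_k$ and fresh fair bits. Suppose that each step changes at most one of the first $n$ bits. If the steps are taken at the events of an independent Poisson process of integer rate $\lambda\ge1$, those $n$ bits form a* circuit process $X(t)$. ∎

The size of a circuit chain is the number of gates and inputs of its circuit. For a circuit process we add $\log\lambda$.

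**Example 2.3** *Consider a CTBN of size $s$ with binary observed variables and arbitrary hidden ones. Let $\lambda$ be an integer bounding the total intensity of leaving any joint state. By uniformization (Jensen, 1953), we can generate the CTBN by choosing, at each event of a Poisson process of rate $\lambda$, each available transition with probability equal to its intensity divided by $\lambda$. Rounding these probabilities down to $b$ bits gives a circuit process of size polynomial in $s$ and $b$. On $[0,T]$, its distance from the observed process of the CTBN is at most $\lambda Ts2^{-b}$.*

A circuit process can also change many hidden bits together with an observed one. It therefore covers duration models with exponentially many phases, provided a small circuit computes the phase transitions.

## 3 Markov Chains without Feedback

We first solve the problem in discrete time.

### 3.1 Cascades

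**Definition 3.1** *A* cascade *is an ordered list of binary* wires*, evaluated in order at each* tick *$t=0,1,\dots$. Each wire $w$ has one of the following types, where $u$ and $v$ are earlier wires.*

- Coin: *$w(t)$ is a fresh fair bit.*
- Gate: *$w(t)$ is a constant, or a fixed function of $u(t)$ and $v(t)$.*
- Latch *with data $u$ and enable $v$: $w(t)=u(t)$ if $v(t)=1$, and $w(t)=w(t-1)$ otherwise.*
- Delay: *$w(0)=0$, and $w(t)=u(t-1)$ for $t\ge1$.*
- Toggle: *$w(t)=w(t-1)\oplus u(t)$.*

*Latches and toggles have specified initial values $w(-1)$.* ∎

Toggles give us a counter. Let $e_0=1$. For $i\ge1$, let $c_i$ be a toggle with input $e_{i-1}$ and initial value 1, and let $e_i=e_{i-1}\wedge\neg c_i$. Then $c_1(t),c_2(t),\dots$ are the binary digits of $t$, least significant first, and $e_i(t)=1$ exactly when $2^i$ divides $t$.

### 3.2 Sampling by Bisection

A cascade cannot compute $Y_{k+1}$ from $Y_k$ and write it back into the same wires. We instead sample the last state, then the middle one, and so on, as in Lévy's (1948) construction of Brownian motion. The benefit is that each state depends on very few of the random choices.

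Let $N=2^h$. Attach an independent uniform $b$-bit *seed* to every dyadic interval $[a,a+2^j)\subseteq[0,N)$ with $1\le j\le h$, and take one additional *top seed*. Let $z_k$ consist of the index $k$, the top seed, and the seeds of the $h$ intervals that contain $k$.

**Lemma 3.2** *Consider a circuit chain of size $s$ on $d$ bits, and let $b=2h+d+1+\lceil\log_2(1/\eta)\rceil$. There is a function $\Phi$, computable in space polynomial in $s$ and $b$, such that $(\Phi(z_k))_{k<N}$ is within distance $\eta$ of $(Y_k)_{k<N}$.*

**Proof.** Let $P_j$ be the transition matrix for $2^j$ steps. We can sample the chain exactly by drawing $Y_N$ from $P_h(Y_0,\cdot)$ and then visiting the dyadic intervals from longest to shortest. If an interval of length $2^j$ has states $x$ and $x'$ at its ends, the Markov property tells us to draw its middle state $y$ with weights $P_{j-1}(x,y)P_{j-1}(y,x')$. There are $N$ draws in all.

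Put $\tilde P_0=P_0$, and obtain $\tilde P_j$ by rounding each entry of $\tilde P_{j-1}^2$ down to a multiple of $2^{-b}$. Then $\tilde P_j\le P_j$ entrywise. The largest mass $\mu_j$ missing from a row satisfies $\mu_0=0$ and $\mu_j\le2\mu_{j-1}+2^{d-b}$, so $\mu_j\le2^{j+d-b}$. We compute an entry of $P_0$ by enumerating the circuit's random bits. We compute an entry of $\tilde P_j$ by a recursion of depth $j$, reusing space as in Savitch (1970).

Now make the same draws with $\tilde P$ in place of $P$, each by inverting the cumulative distribution at its seed. If all weights are zero, return $Y_0$. Let $\Phi(z_k)$ be the state obtained at position $k$. Descending through the intervals that contain $k$ computes it from $z_k$ alone, in polynomial space.

If nonnegative weights are decreased and then normalized, the resulting distribution moves by at most the fraction of weight lost. A middle draw therefore has error at most $1-\tilde P_{j-1}^2(x,x')/P_j(x,x')$. Averaged over $x'\sim P_j(x,\cdot)$, this is at most $2\mu_{j-1}$. The draw of $Y_N$ has error at most $\mu_h$. Using a $b$-bit seed adds at most $2^{d-b}$ to each error. Couple the exact and approximate samplers draw by draw, until they first disagree. The probability of a disagreement is at most $N2^{h+d+1-b}\le\eta$. ∎

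### 3.3 Evaluating the Sampler

Maintaining $z_k$ requires no feedback. It remains to evaluate $\Phi$. We use the following form of the PSPACE-hardness of quantified Boolean formulas (Stockmeyer & Meyer, 1973). Given a machine with a polynomial space bound and an input length, one can construct in polynomial time a formula

$$\mathsf Q_m y_m\cdots\mathsf Q_1y_1\ \varphi(z,y_1,\dots,y_m),\qquad \mathsf Q_i\in\{\exists,\forall\}, \tag{2}$$

with $\varphi$ quantifier-free, that holds exactly for the inputs $z$ the machine accepts.

**Theorem 3.3** *Given a circuit chain of size $s$, positive integers $h,m_0$, and $\eta\in(0,1)$, we can construct in time polynomial in $s,h,m_0,\log(1/\eta)$ a cascade with $d$ output latches and a polynomially bounded integer $m\ge m_0$, with the following property. Divide the ticks into* rounds *of length $L=2^m$, numbered from 0. The outputs start at $Y_0$ and change only at the last tick of a round. Their values at the ends of rounds $0,\dots,2^h-1$ are jointly within distance $\eta$ of $(Y_k)_{k<2^h}$.*

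**Proof.** Express each bit of $\Phi$ in the form (2), adding dummy quantifiers so that all bits use the same $m\ge m_0$. Build a counter with $m+h$ bits. Its upper $h$ bits give the round number $k$.

For $1\le j\le h$, take $b$ latches whose data are separate coins and whose enable is $e_{m+j}$. They are redrawn at the start of round $k$ exactly when $2^j$ divides $k$. Thus they hold the seed of the interval of length $2^j$ that contains $k$. Another $b$ such latches, enabled by $e_{m+h}$, hold the top seed. So $z_k$ is available throughout round $k$.

To evaluate (2), compute $v_0=\varphi(z_k,c_1,\dots,c_m)$ with gates. For $i=1,\dots,m$, let $a_i$ be a latch with data $v_{i-1}$ and enable $\neg c_i$. Let $v_i=a_i\vee v_{i-1}$ if $\mathsf Q_i=\exists$, and $v_i=a_i\wedge v_{i-1}$ otherwise. We claim that whenever $c_1=\dots=c_i=1$,

$$v_i=\mathsf Q_iy_i\cdots\mathsf Q_1y_1\ \varphi(z_k,y_1,\dots,y_i,c_{i+1},\dots,c_m).$$

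At such a tick $t$, the induction hypothesis shows that $v_{i-1}$ gives the case $y_i=1$. The latch $a_i$ was last enabled at tick $t-2^{i-1}$. That tick lies in the same round and differs from $t$ only in the digit $c_i$, so $a_i$ gives the case $y_i=0$. This proves the claim.

The output latch has data $v_m$ and enable $c_1\wedge\dots\wedge c_m$. Lemma 3.2 completes the proof. ∎

### 3.4 Counting with Noise

For binary networks we must also eliminate toggles. Without coins this is expensive. By induction along the list, a cascade of $g$ gates, latches and delays is constant from tick $g$ onward, so alternating for $M$ ticks takes $\Omega(M)$ wires. Coins reduce the cost exponentially. We use them to divide time into nested random blocks, as in a skip list (Pugh, 1990).

**Lemma 3.4** *For $M\ge2$ and $\eta\in(0,1)$, there is a cascade with an input wire $u$, no toggles, and $O(\log^2(M/\eta))$ wires, with the following property. With probability at least $1-\eta$ over its coins, its output equals $u(0)\oplus\dots\oplus u(t)$ for every $t<M$ and every input sequence.*

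**Proof.** Fix an integer $J$ and take $J$ coins. Call a tick *$j$-marked* if the first $j$ coins all equal 1 at that tick. Let $p_j(t)$ be the parity of $u$ over the ticks up to and including $t$ that follow the last $j$-marked tick strictly before $t$. If there is no such marked tick, start from tick 0. Every tick is 0-marked, so $p_0=u$. If no tick below $M$ is $J$-marked, then $p_J$ is the required output.

We compute $p_{j+1}$ from $p_j$. By definition, $p_{j+1}(t)$ is the sum modulo two of $p_j(t)$ and the values $p_j(t')$ at the $j$-marked ticks $t'<t$ that follow the last $(j+1)$-marked tick before $t$.

These values can be kept in a shift register. For any wire $f_0$, let $f_i$ be the delay of a latch that has data $f_{i-1}$, starts at 0, and is enabled at $j$-marked ticks. Then $f_i(t)$ is the value of $f_0$ at the $i$th most recent $j$-marked tick before $t$, or 0 if there is none. Use two registers of length $J$, one for $p_j$ and one for the indicator of a $(j+1)$-mark. With $O(J)$ gates, add to $p_j(t)$ the stored values that are more recent than the latest stored $(j+1)$-mark, or all of them if no such mark is stored.

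The result is $p_{j+1}(t)$ unless $J$ consecutive $j$-marked ticks all fail to be $(j+1)$-marked. For each $j$, this happens before tick $M$ with probability at most $M2^{-J}$. The same bound applies to the occurrence of a $J$-mark. The total failure probability is at most $(J+1)M2^{-J}$, which is at most $\eta$ for some $J=O(\log(M/\eta))$. There are $O(J^2)$ wires. ∎

## 4 From Cascades to CTBNs

A CTBN has no global tick. We supply one with a root variable, and let the other variables respond much faster than the root changes.

**Definition 4.1** *A CTBN with a distinguished root* runs *a cascade for $M$ ticks, with period $W$ and error $\eta$, if each latch of the cascade is assigned one bit of one variable, and the two can be coupled so that the following holds with probability at least $1-\eta$. Each assigned bit holds its latch's initial value until the first ring of the root. For every $t<M$, it changes at most once between rings $tW+1$ and $(t+1)W+1$ of the root, and ends that interval with the latch's value at tick $t$.* ∎

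In the next two lemmas, the cascade has $g$ wires and the root has any prescribed rational rate $\rho>0$. Both constructions take time polynomial in $g$, $\log(M/\eta)$ and the length of $\rho$.

### 4.1 Chains

**Lemma 4.2** *Any cascade can be run for $M$ ticks, with period $W\le2g$ and error $\eta$, by a chain of $O(g^2)$ variables with at most 128 states each.*

**Proof.** We send the wire values down a pipeline, one after another. On each *beat*, every stage in turn reads a symbol from its predecessor and emits a symbol. A stage has one bit of memory and may use a fresh fair bit. A symbol has five binary fields, called *start*, *head*, *data*, $A$ and $B$. The root always emits *start* $=1$ and zeros elsewhere. There are five kinds of stage, each of which passes on unchanged any field not mentioned.

- *Halve* passes on the first, third, fifth, … occurrences of *start* $=1$ and suppresses the others.
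- *Home* sets *head* equal to *start*.
- *Shift* emits the *head* bit it received on the previous beat, initially 0.
- *Read* stores *data* in its memory, initially 0, when *head* $=1$. On every beat it then writes its memory into a designated field, $A$ or $B$.
- *Evaluate* acts when *head* $=1$. It performs one tick of a given wire with inputs $A$ and $B$, and writes the result into *data*. Its memory holds the state of the latch, delay or toggle.

Let $W$ be the least power of two with $W\ge g$. After $\log_2W$ Halve stages, *start* marks the first beat of each *frame* of $W$ beats. Number the wires, and the positions within a frame, from 0. A Home followed by $i$ Shifts places the head at position $i$ of every frame.

For each wire $i$ in order, append the following stages. Place the head at its first input and Read into $A$. Place the head at its second input and Read into $B$. Place the head at $i$ and Evaluate. Missing inputs are skipped. The inputs of wire $i$ occur earlier in the frame and are written by earlier stages. By induction, the pipeline writes the value of wire $i$ at tick $t$ into position $i$ of frame $t$. It has $q=O(g^2)$ stages.

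Now make each stage a variable that holds its last emitted symbol, its memory, and a *phase* bit. This gives $32\cdot2\cdot2=128$ states. All phases and stored symbols start at zero. The root flips its phase at every ring. When any other variable rings, it compares its phase with its parent's. If they differ, it performs one beat and copies the parent's phase.

As long as the stages are swept between consecutive changes of the root's phase, each stage performs each beat exactly once. Which rings perform beats depends only on the clocks, so the fair bits used are independent and uniform. By (1), giving the stages rate $qMW\rho/\eta$ makes all $MW$ sweeps succeed with probability at least $1-\eta$. We assign to each latch the memory bit of its Evaluate stage. ∎

### 4.2 Binary Networks

**Lemma 4.3** *Any cascade can be run for $M$ ticks, with period 1 and error $\eta$, by an acyclic CTBN of binary variables with at most two parents each.*

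**Proof.** Replace every toggle using Lemma 3.4, with separate coins and total error $\eta/2$. Give each wire a variable. A tick then consists of the following instructions, in wire order, with the gates kept up to date in between. For a coin, redraw $w$. For a latch, set $w\leftarrow u$ if $v=1$. For a delay, set $w\leftarrow w'$ and then $w'\leftarrow u$, where $w'$ is an extra variable starting at 0. Let $q\ge1$ be the number of instructions, adding an unused coin if necessary. Each instruction has its own target variable.

**Sequencing.** Take variables $D_0,\dots,D_{2q-1}$, all starting at 0. The root $D_0$ flips at rate $\rho$, and each other $D_i$ copies $D_{i-1}$ at rate $\rho_1$. Every flip of the root sends a wave down this chain.

All remaining variables have rate $\rho_2$, and we call them *fast*. At its rings, the *pulse* $C_i$ takes the value $D_{2i-2}\oplus D_{2i-1}$, for $1\le i\le q$. A gate takes the value of its function. The target of instruction $i$ behaves as follows.

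- A coin is redrawn if $C_i=1$.
- Either half of a delay copies its source if $C_i=1$.
- A latch has a *helper* that takes the value $C_i\wedge v$. The latch copies $u$ if its helper equals 1.

Otherwise the target keeps its value. Every variable has at most two parents. Listing the $D_i$, then the pulses, then the wires, each preceded by its helper or extra variable, gives a topological order. We start with all pulses and helpers at 0 and all gates consistent with their inputs.

**Correctness.** Suppose that each wave ends before the next begins, and that the fast variables are swept in topological order between any two consecutive changes among the $D_i$. When $D_{2i-2}$ changes, $C_i$ turns on and all other pulses remain off. The inputs of instruction $i$ precede its target in the order, so they stay constant. The sweep therefore executes the instruction, and a latch changes at most once. When $D_{2i-1}$ changes, the next sweep turns off the pulse and the helper, and makes all gates consistent again. A coin keeps the fair bit from its last ring before the pulse turns off, and that ring is determined by the clocks alone. Thus each wave performs one tick.

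By (1), the suppositions fail during the first $M$ waves with probability at most

$$2qM\,\frac{\rho}{\rho_1}+2qM\,\frac{V(\rho+2q\rho_1)}{\rho_2},$$

where $V$ is the number of fast variables. Choose $\rho_1$, and then $\rho_2$, to make each term equal to $\eta/4$. ∎

## 5 Representational Ability

### 5.1 Approximate Representation

We can now prove our main result.

**Theorem 5.1** *Let $X=(X_1,\dots,X_n)$ be a circuit process of size $s$, or the observed process of a CTBN of size $s$ whose observed variables are binary. Let $T\ge1$ be an integer and let $\varepsilon\in(0,1)$. In time polynomial in $s$, $\log T$ and $\log(1/\varepsilon)$, we can construct a CTBN whose observed trajectory on $[0,T]$ is within distance $\varepsilon$ of that of $X$. It can be given either of the following forms.*

*(a) The graph is a directed tree. The hidden variables form a chain and have at most 128 states each, and the observed variables are leaves.*

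*(b) The graph is acyclic, all variables are binary, and each has at most two parents.*

*Its intensities have polynomially many bits, but may be exponentially large.*

**Proof.** By Example 2.3, it suffices to treat circuit processes. We may take $\varepsilon$ to be a power of $1/2$. Set

$$\eta=\frac{\varepsilon}{11},\qquad K=\left\lceil\frac{\lambda T}{\eta}\right\rceil,\qquad\kappa=\frac{K\lambda}{\eta},\qquad\delta=\frac{\eta}{K\kappa}.$$

We first build hidden bits that follow $X$ with a delay of at most $\delta$. We then attach leaves that conceal this delay.

**Slicing time.** Let $\theta$ be the largest power of $1/2$ for which $\Delta=\theta/\lambda\le\delta/3$. Let $N=2^h$ be the least power of two with $(N-1)\Delta>T$. Let $Z$ be the circuit chain that takes a step of the original chain with probability $\theta$, and otherwise stays where it is.

The number of Poisson events in a slice of length $\Delta$ is within distance $\theta^2$ of a Bernoulli variable with mean $\theta$. Since $N\Delta\le4T$ and $\theta\le\eta^2/(3K^2)$, we have $N\theta^2\le\eta$. We can therefore couple the processes so that, except with probability $\eta$, each of the first $N$ slices has at most one event and $Z_k$ is the state of the original process at time $k\Delta$, for all $k<N$.

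**The hidden network.** Apply Theorem 3.3 to $Z$, with error $\eta$ and $m_0=\lceil\log_2(8N/\eta)\rceil$. Run the resulting cascade for $NL$ ticks with error $\eta$, using Lemma 4.2 for (a) and Lemma 4.3 for (b). Give the root rate $\rho=LW/\Delta$. Let $U=(U_1,\dots,U_n)$ be the bits assigned to the first $n$ output latches.

If $R_j$ is the time of the root's $j$th ring, Kolmogorov's inequality gives

$$P\Big(\max_{j\le NLW+1}|R_j-j/\rho|>\Delta/2\Big)\le\frac{4(NLW+1)}{(LW)^2}\le\frac{8N}{L}\le\eta.$$

Outside this event, the last tick of round $k$ is performed during $[k\Delta,(k+2)\Delta]$, and the $NL$ ticks last beyond time $T$.

Combine the couplings. Except with probability $4\eta$, a jump of $X$ in $((k-1)\Delta,k\Delta]$ is repeated by $U$ at the end of round $k$. On $[0,T]$, the trajectory of $U$ is then that of $X$ with each jump delayed by an amount in $[0,\delta]$.

**The leaves.** Add observed variables $\hat X_1,\dots,\hat X_n$, where $\hat X_j$ starts at $X_j(0)$ and copies $U_j$ at rate $\kappa$. The network now has the required form.

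Let $\tau=(\tau_1,\dots,\tau_K)$ be the first $K$ Poisson times of the circuit process. Let $y=(Y_0,\dots,Y_K)$ be its successive states, which are independent of $\tau$. For any vector of times $\sigma$, let $\Gamma(y,\sigma)$ be the trajectory on $[0,T]$ that starts at $X(0)$ and, at time $\sigma_i$, flips the observed bit changed by step $i$, if there is one. Then $X=\Gamma(y,\tau)$ unless $\tau_K\le T$, which has probability at most $\lambda T/K\le\eta$.

Except with probability $5\eta$, we have $U=\Gamma(y,\tau+\xi)$ for a random vector $\xi\in[0,\delta]^K$. Set $\xi=0$ on the exceptional event. Restarting a leaf's clock whenever its parent bit flips does not change the distribution of the network. We can therefore generate the leaves' response times from independent exponential variables $E_1,\dots,E_K$ of rate $\kappa$, independent of $(y,\tau,\xi)$. Each response precedes the next flip unless $\delta+E_i\ge\tau_{i+1}-\tau_i$ for some $i<K$. This has probability at most $K\lambda(\delta+1/\kappa)\le2\eta$. Hence

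$$\hat X=\Gamma(y,\tau+\xi+E)\quad\text{except with probability }7\eta.$$

Shifting an exponential distribution of rate $r$ by $c$ moves it a distance of at most $r|c|$. We use this twice. Given $(y,\tau,\xi)$, the distance between $\xi+E$ and $E$ is at most $K\kappa\delta=\eta$. Given $(y,E)$, passing from $\tau$ to $\tau+E$ shifts the $i$th Poisson gap by $E_i-E_{i-1}$, where $E_0=0$. Averaged over $E$, this moves the distribution by at most $2K\lambda/\kappa=2\eta$.

The distance between $\hat X$ and $X$ is therefore at most $7\eta+\eta+2\eta+\eta=\varepsilon$. ∎

Up to approximation and polynomial changes in size, four classes of models thus describe the same processes on binary observed variables: circuit processes, general CTBNs, trees with bounded domains, and sparse acyclic binary CTBNs.

Nothing similar holds for Bayesian networks. If a Bayesian network has the form (a), cutting the hidden chain at any point splits the observed variables into two groups that share at most seven bits of mutual information. In a CTBN, an edge carries a whole trajectory, and the information in that trajectory has no such bound.

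The theorem also gives precise durations and sustained oscillation without feedback.

**Corollary 5.2** *For every $\varepsilon\in(0,1/2)$, there is an acyclic CTBN of $\mathrm{poly}(\log(1/\varepsilon))$ binary variables, each with at most two parents, that contains a variable with the following property. With probability at least $1-\varepsilon$, its $k$th transition occurs within $\varepsilon$ of time $k$, for every $k\le1/\varepsilon$.*

**Proof.** Let $\lambda$ be the least power of two that is at least $2\varepsilon^{-4}$. Count Poisson events of rate $\lambda$ modulo $2\lambda$, and observe the top bit. By Kolmogorov's inequality, this circuit process has the property except with probability $\varepsilon^{-3}/\lambda\le\varepsilon/2$. Apply Theorem 5.1(b) with $T=\lceil1/\varepsilon\rceil+1$ and tolerance $\varepsilon/2$. ∎

For comparison, an explicit phase-type duration needs at least $\varepsilon^{-2}$ phases to have coefficient of variation $\varepsilon$ (Aldous & Shepp, 1987).

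### 5.2 Exact Representation

The tolerance in Theorem 5.1 cannot be set to zero. The proof compares short sequences of flips, a device that Gaitonde et al. (2025) use to detect edges in Ising dynamics.

**Proposition 5.3** *Let $X_1$ and $X_2$ be binary. Let each move from 1 to 0 with intensity 1, and from 0 to 1 with intensity one plus the value of the other. For every $T>0$, no acyclic CTBN with finitely many hidden variables has exactly this observed process on $[0,T]$.*

**Proof.** In any CTBN containing $X_1$ and $X_2$, let $\mathbf J_i$ be the matrix, over joint states, of the intensities of transitions of $X_i$. The probability that the first three observed transitions belong to $X_i,X_j,X_k$, in that order, and occur before time $t$ is

$$\tfrac{t^3}{6}\,(\mathbf J_i\mathbf J_j\mathbf J_k\mathbf 1)(x_0)+O(t^4),$$

where $x_0$ is the start state. The matrix $\mathbf J_i^2$ is diagonal. Its entries are the products of the two intensities of $X_i$, and so depend only on the parents of $X_i$.

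In an acyclic network, we can choose $\{i,j\}=\{1,2\}$ so that $X_j$ is not a parent of $X_i$. Then $\mathbf J_i^2$ commutes with $\mathbf J_j$, and the orders $(i,i,j)$ and $(j,i,i)$ have the same coefficient of $t^3$. In the given process, these coefficients are positive and differ by a factor of two. ∎

## 6 Inference

We now turn to the cost of reasoning with these networks. The problem **Marginal** takes a CTBN, a variable $X$, a value $x$, and an integer time $t$ written in binary. It asks whether $P(X(t)=x)\ge2/3$ or $P(X(t)=x)\le1/3$, given that one of the two holds.

**Theorem 6.1** ***Marginal*** *is PSPACE-complete. It remains so for each of the following classes:*

*(a) chains with at most 128 states per variable and all transition intensities in $\{0,1\}$;*

*(b) acyclic networks of binary variables with at most two parents each.*

**Proof.** Let $\mathbf Q$ be the joint intensity matrix, and let $\lambda$ bound its exit intensities. For $2^h\ge\lambda t$, the slicing argument of Theorem 5.1 shows that each row of $(\mathbf I+t\mathbf Q/2^h)^{2^h}$ is within distance $(\lambda t)^2/2^h$ of the corresponding row of $e^{t\mathbf Q}$. Repeated squaring with rounding, as in Lemma 3.2, therefore solves **Marginal** in polynomial space.

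For (b), view a machine with a polynomial space bound as a circuit process with $\lambda=1$. Its one observed bit is set when the machine accepts. Choose $t$, with polynomially many digits, so that the machine has halted by time $t$ with probability at least $0.9$. Apply Theorem 5.1(b) with $\varepsilon=0.1$.

For (a), take a formula of the form (2) with no free variables. The evaluator in Theorem 3.3 uses no coins, and latches the truth value at the end of round 0. Add a later latch that changes from 0 to 1 at that same tick. Build the pipeline of Lemma 4.2, and append stages that read these two latches into $A$ and $B$, respectively. End the chain with a variable $X\in\{\textit{wait},0,1\}$ that starts at *wait*. The first time it rings while its parent shows $B=1$, it takes the value of $A$ permanently.

Give all $q$ of these variables rate 1. Then $X$ records the truth value, provided they are swept after each of the first $S=LW$ changes of the driving phase, and before the next change.

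It remains to produce a slow phase from clocks of rate 1. Replace the root by a chain $G_0\to\dots\to G_r$, with all variables starting at 0. The binary variable $\beta_0=G_0$ flips at every ring. For $i\ge1$, let $G_i$ take values modulo 6, and let $\beta_i$ indicate that $G_i\in\{3,4,5\}$. At a ring, $G_i$ advances by one if its parity differs from $\beta_{i-1}$. The bit $\beta_r$ drives the pipeline.

The bit $\beta_{i-1}$ must change between consecutive advances of $G_i$. An interval between consecutive changes of $\beta_i$ therefore contains at least three changes of $\beta_{i-1}$, and hence two complete intervals between such changes. By induction, $G_0$ rings at least $2^r$ times between consecutive changes of $\beta_r$. The expected number of its rings during one sweep is $q$. Take $r=\lceil\log_2(10qS)\rceil$. By Markov's inequality, all $S$ sweeps succeed with probability at least $0.9$.

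Finally, from any state, the expected time until $\beta_i$ changes is at most $9^i$. This is clear for $i=0$. For $i\ge1$, the parity of $G_i$ differs from $\beta_{i-1}$ after an expected time of at most $9^{i-1}$. The next ring of $G_i$ or $G_{i-1}$ takes expected time $1/2$, and advances $G_i$ with probability $1/2$. Three advances therefore take expected time at most $6(9^{i-1}+1/2)\le9^i$.

At time $t=10(S+1)9^r$, the bit $\beta_r$ has thus changed at least $S+1$ times with probability at least $0.9$. So $X(t)$ equals the truth value with probability at least $0.8$. ∎

Long horizons matter in (a), since forward sampling solves **Marginal** in randomized polynomial time when the horizon and intensities are polynomially bounded. With evidence, however, chains are hard even then.

**Theorem 6.2** *Consider chains with at most 128 states per variable, transition intensities in $\{0,\frac12,1\}$, and a horizon $t$ written in unary. Let the evidence be the root's trajectory and the value of the last variable at time $t$. It is NP-hard to decide whether the posterior probability of a given value of a given variable at time $t$ is at least $2/3$ or at most $1/3$.*

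**Proof.** Let $\varphi$ be a Boolean formula in $k\ge3$ variables. Take a cascade with a wire $a$ that evaluates $\varphi$ on $k$ coins, and a wire $b$ that equals 1 when $a=1$ or when $2k$ further coins all equal 1. Build its pipeline, and append stages that read $a$ into $A$ and $b$ into $B$. Then append a variable $V$ that copies $(A,B)$, and a last variable $V'$ that copies the second bit of $V$. Give all clocks rate 1, and let $q$ be the number of variables below the root.

The evidence is that the root flips exactly at times $D,2D,\dots,WD$, and that $V'(t)=1$ at $t=(W+1)D$. Conditioning on the root's trajectory simply drives the other variables with that trajectory. Dividing each interval of length $D$ into $q$ parts shows that some sweep fails with probability at most $Wqe^{-D/q}$. This is below $2^{-4k}$ for a polynomially bounded integer $D$. When no sweep fails, $V(t)=(a,b)$ and $V'(t)=b$.

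If $\varphi$ is satisfiable, the posterior probability of $V(t)=(1,1)$ is at least

$$\frac{2^{-k}-2^{-4k}}{2^{-k}+2^{-2k}+2^{-4k}}\ge\frac23.$$

Otherwise it is at most $2^{-4k}/(2^{-2k}-2^{-4k})\le1/3$. ∎

## 7 Discussion and Conclusions

We have shown that fast hidden variables can take the place of cycles in a CTBN. For binary observed variables and a given start state, a tree of polynomial size reproduces the whole trajectory of any CTBN, over an exponentially long horizon and with exponentially small error. So does a sparse acyclic network of two-state variables. The minimal graph of Nodelman et al. (2003) can contain cycles that no choice of hidden variables removes exactly, but all of them can be removed approximately at polynomial cost in size.

These results bear on learning with hidden state. With complete data, bounding the number of parents both restricts the model and makes structure search tractable. With hidden variables and unrestricted intensities, a bound of one parent excludes no process, up to approximation and a polynomial increase in size. Nor does that bound give the efficient posterior inference that expectation maximization would need, even when intensities and horizons are moderate. A tractable family must restrict something else, such as the form of the intensity matrices or the depth of the hidden structure.

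Our constructions concern the size of a representation, and are not practical models: their hidden variables make exponentially many transitions per observed event. We do not know how far this speed can be reduced while the size remains polylogarithmic in $T$. We also leave open whether the two forms in Theorem 5.1 can be combined, so that the graph is a tree and every variable is binary.
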